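# U-Shapes Are Necessary for Probabilistic Iterative Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner exhibits a *U-shape* if it abandons a correct conjecture and later returns to one. Case and Moelius proved that U-shapes can always be eliminated from *iterative* learners, whose only memory is their current conjecture. This paper shows that the situation is reversed as soon as such a learner may toss coins and fail with small probability. For each $p<1$, there is a class of regular languages that an iterative learner identifies with probability $p$, but that no iterative learner identifies without U-shapes at *any* positive guaranteed probability. This remains so if the second learner is uncomputable, has a counter, and is allowed any fixed number of U-shapes. Moreover, every iterative learner that identifies the class with probability $q$ has texts on which its probability of being correct falls from nearly $q$ to nearly $0$, and recovers, arbitrarily many times.

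The restriction $p<1$ is exact: U-shapes can be eliminated from every iterative learner that succeeds with probability one.

## 1 Introduction

### 1.1 U-Shapes

Children acquiring a language sometimes get a form right, then wrong, then right again [MPU+92]. This pattern is called a *U-shape*. A line of work surveyed in [CC13] asks whether U-shapes are a defect that a better learner would lack, or whether some tasks demand them.

The question has been studied in Gold's model [Gol67]. There, a learner reads a *text*, i.e., a listing of an unknown language, and must converge to a grammar for that language. In the basic model, U-shapes are unnecessary [BCM+08]. They are necessary under certain weaker notions of convergence [FJO94, CCJS08]. Those necessity proofs, however, diagonalize against computable learners. They do not show that a learner's *information* can oblige it to give up a correct grammar. (See [CK16b] for this distinction.)

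### 1.2 Iterative Learning

A natural candidate for such a cause is forgetting. An *iterative* learner [Wie76, LZ96] forms each conjecture from its previous conjecture and the current datum. It may store data in its conjectures, but, since these must converge, it must eventually stop doing so.

Case and Moelius [CM08] proved that this kind of forgetting does not, by itself, force U-shapes. Their theorem has been strengthened to decisive and cautious learning [JKMS16], and transferred to learners that use finitely many memory states on each text [KS21]. On the other hand, U-shapes are necessary for learners with a fixed number of at least three memory states, and for memoryless feedback learners [CK13]. An iterative learner may also have to replace one correct grammar by another [CK16a].

Case and Moelius also introduced iterative learners with a *counter*, which know how many data they have read (see also [Köt14]). They suggested that a source of infinitude, such as a counter, should make U-shapes easier to avoid.

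### 1.3 Probabilistic Learning

The results above concern learners that never fail. Following Pitt [Pit85, Pit89], let a learner toss coins, and require it to succeed with probability at least $p$ on each fixed text. With unrestricted memory and $p>2/3$, such a learner can be made deterministic [Pit85], and hence non-U-shaped. Probabilistic learning has also been studied under memory bounds for functions [FKS95], and under monotonicity constraints for languages [Mey97]. To our knowledge, the necessity of U-shapes for probabilistic iterative learners has not been determined.

We determine it for all success probabilities. Write $\mathbf{It}[p]$ for iterative learning with probability $p$, and $\mathbf{NUIt}[p]$ for its non-U-shaped version. For all $p,q\in(0,1]$, we show that
$$\mathbf{It}[p]\subseteq\mathbf{NUIt}[q]\iff p=1.$$

In more detail, for each $p<1$ we construct a class $\mathcal L_p\in\mathbf{It}[p]$ of regular languages. A learner with unrestricted memory identifies $\mathcal L_p$ deterministically and without U-shapes (Theorem 1). For iterative learners, even uncomputable ones with a counter, the following hold.

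- No learner identifies $\mathcal L_p$ with a positive guaranteed probability and a bounded number of U-shapes (Theorem 2).
- The U-shapes are visible in the *learning curve*, i.e., in the probability of being correct as a function of time (Theorem 3). For example, every learner that identifies $\mathcal L_{0.99}$ with probability $0.99$ has texts on which this curve passes from at least $0.98$ to at most $0.01$, and back, any prescribed number of times.

Thus, in a population of independent copies of such a learner, nearly all individuals unlearn at the same time. The cause is lack of information: the class is built for the purpose, but its definition involves neither self-reference nor an undecidable problem.

For $p=1$, U-shapes can be eliminated (Theorem 4). There, the coins act as a source of infinitude in the way that Case and Moelius anticipated.

### 1.4 Organization

Section 2 fixes the models and proves a locking lemma. Section 3 contains the main result. Section 4 treats probability one and closes with an open problem.

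## 2 Notation and Preliminaries

$\mathbb N=\{0,1,\ldots\}$ and $[m]=\{1,\ldots,m\}$. $W_z$ is the $z$th recursively enumerable set in an acceptable numbering. A *datum* is a number or the pause symbol $\#$. The *content* of a sequence of data is the set of numbers in it. A *text* for $L$ is an infinite sequence with content $L$. We write $\sigma\tau$ for concatenation, $|\sigma|$ for length, and $\sigma[i]$ for the prefix of length $i$. A sequence is *over* $B$ if its content is contained in $B$.

A *conjecture* is a number, the symbol $?$, or the symbol $\uparrow$, which represents divergence.

**Definition 1**

(a) A *general learner* $\mathbf M$ consists of a probability space $\Omega$, an initial conjecture, and update functions $U_\omega$, measurable in $\omega\in\Omega$. Its conjectures are the random variables given by
$$\mathbf M(\sigma x)=U_\omega(\mathbf M(\sigma),x,|\sigma|).$$
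No computability is assumed. We say that $\mathbf M$ *conjectures $L$ on* $\sigma$ if $\mathbf M(\sigma)\in\mathbb N$ and $W_{\mathbf M(\sigma)}=L$.

(b) A *probabilistic iterative learner* consists of an initial conjecture and a Turing machine, with fair coins, that computes the next conjecture from the current conjecture and datum. A learner *with counter* also receives the number of data read so far.

The learners in (b) are general learners: $\omega$ supplies a separate infinite coin sequence for each step, and $\uparrow$ is never left. A general learner may, in addition, reuse its randomness without storing it.

**Definition 2** A sequence of conjectures *has $u$ U-shapes for $L$* if it has a subsequence of numbers $z_0,z'_1,z_1,\ldots,z'_u,z_u$ with all $W_{z_i}=L$ and all $W_{z'_i}\ne L$. It has *at most* $u$ if it does not have $u+1$. "At most $\infty$" is no restriction.

**Definition 3** Let $0<q\le1$ and $u\in\mathbb N\cup\{\infty\}$.

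(a) $\mathbf M$ *$(q,u)$-identifies* $\mathcal L$ if the following holds for every $L\in\mathcal L$ and every text $T$ for $L$. With probability at least $q$, the conjectures of $\mathbf M$ on $T$ converge to an index for $L$ and have at most $u$ U-shapes for $L$.

(b) $\mathbf{It}[q]$ and $\mathbf{NUIt}[q]$ consist of the classes that some probabilistic iterative learner $(q,\infty)$-identifies and $(q,0)$-identifies, respectively. $\mathbf{ItCtr}[q]$ and $\mathbf{NUItCtr}[q]$ are the versions with counter.

Note that a $\mathbf{NUIt}[q]$-learner may exhibit U-shapes on runs that do not count toward its success. This strengthens our negative result. The learner in our positive result exhibits none at all.

Given $\mathbf M$, let $\mathrm{Chg}(\sigma,\tau)$ be the event that $\mathbf M(\sigma\tau')\neq\mathbf M(\sigma)$ for some prefix $\tau'$ of $\tau$. An event $E\subseteq\Omega$ is a *$(B,\delta)$-lock at* $\sigma$ if
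$$\Pr[E\cap\mathrm{Chg}(\sigma,\tau)]\le\delta\quad\text{for every finite }\tau\text{ over }B.$$
The next lemma adapts the locking sequence argument of Blum and Blum [BB75].

**Lemma 1** Suppose that a general learner $\mathbf M$ $(q,u)$-identifies $\mathcal L$. Let $\delta>0$ and $B\subseteq\mathbb N$. Let $S$ be a finite set of finite sequences such that $L_\sigma=\mathrm{content}(\sigma)\cup B\in\mathcal L$ for each $\sigma\in S$. Then there is a single finite $\rho$ over $B$ and, for each $\sigma\in S$, a $(B,\delta)$-lock $E_\sigma$ at $\sigma\rho$, satisfying (a) and (b).

(a) $\Pr[E_\sigma]\ge q-\delta$.

(b) On $E_\sigma$, the run on $\sigma\rho$ ends with an index for $L_\sigma$ and has at most $u$ U-shapes for $L_\sigma$.

*Proof.* Fix a text $b_0,b_1,\ldots$ for $B$. We define $\rho_0\subset\rho_1\subset\cdots$, with $\rho_0$ empty. For $\rho\supseteq\rho_i$, let $A_\sigma(i,\rho)$ be the event that the run on $\sigma\rho_i$ is as in (b), and that the conjecture does not change between $\sigma\rho_i$ and $\sigma\rho$. Choose an extension $\rho$ of $\rho_i$ over $B$ that brings $\sum_{\sigma}\Pr[A_\sigma(i,\rho)]$ within $\delta$ of its infimum. Put $\rho_{i+1}=\rho b_i$.

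Extending $\rho$ can only shrink these events. Hence each $A_\sigma(i,\rho_{i+1})$ is a $(B,\delta)$-lock at $\sigma\rho_{i+1}$ satisfying (b).

The sequence $\sigma\bigcup_i\rho_i$ is a text for $L_\sigma$. A run that succeeds on it with at most $u$ U-shapes belongs to $A_\sigma(i,\rho_{i+1})$ for all large $i$. By Fatou's lemma, $\liminf_i\Pr[A_\sigma(i,\rho_{i+1})]\ge q$. As $S$ is finite, one large $i$ serves for all $\sigma$. □ (*Lemma 1*)

## 3 It[p] ⊄ NUIt[q]

Throughout this section, $0<p<1$. We begin with the idea of the proof.

Once an iterative learner has converged, further data from the conjectured language leave no trace on it. It is, in effect, asleep. Our texts pass through many phases, each resembling a text for some language in the class. A successful learner must be likely to sleep in each phase, but it can afford to stay awake in a random few. Thus, it sees a sample of the data, and it must draw conclusions from what is *absent* from the sample.

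The relevant data form many columns. In one language $L$, all columns are full. In certain sublanguages, a few columns are cut at a common height, which names those columns. A sample suffices to tell these languages apart. Now present $L$, but hold back a few random columns. The learner cannot distinguish these from the columns it slept through, so it must conjecture $L$. Next, present the missing columns up to the height that names them. The learner must switch to the sublanguage. Finally, present the rest. The learner must return to $L$.

The main difficulty is that the learner chooses when to sleep. It might stay awake for the entire period in which some column can arrive, and so *know* whether that column was held back. Lemma 3 shows that a suitable presentation defeats every such strategy.

Fix a dyadic rational $\alpha$ with $p<\alpha<1$. Fix $y_0\geq1$ such that
$$\alpha\bigl(1-y(y^6+1)\alpha^{y-1}\bigr)\ge p\quad\text{for all }y\ge y_0.\tag{1}$$

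**Definition 4** For $y\ge y_0$, put $n=y^5$, $m=y^2n$, and $N=n^y+1$.

(a) Divide $[m]$ into $y$ *boards*, and each board into $y$ *rows* of $n$ coordinates. A *transversal* of a board contains one coordinate from each of its rows. List the transversals of board $e$ as $K_{e,1},\ldots,K_{e,N-1}$, and put $K_{e,N}=\emptyset$.

(b) For $t\in[N]^y$ and $j$ on board $e$, let $h_t(j)=t_e$ if $j\in K_{e,t_e}$, and $h_t(j)=N$ otherwise.

(c) For $g:[m]\to\mathbb N$, define $\mathrm{dec}(g)\in[N]^y$ as follows. Its $e$th entry is the least $c\in[N-1]$ such that $\max_{j\in K_{e,c}}g(j)=c$, or $N$ if there is no such $c$.

**Lemma 2** Let $g(1),\ldots,g(m)$ be independent random variables such that $g(j)\le h_t(j)$ and $\Pr[g(j)\ne h_t(j)]\le\alpha$. Then $\Pr[\mathrm{dec}(g)\ne t]\le y(y^6+1)\alpha^{y-1}$.

*Proof.* Fix a board $e$. If $t_e<N$, then $t_e$ fails the test in Definition 4(c) only if $g\ne h_t$ at all $y$ coordinates of $K_{e,t_e}$. This has probability at most $\alpha^y$.

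Suppose that some $c<t_e$ passes the test. Then $g(j)=c$ for some $j\in K_{e,c}$. Since $h_t\ge t_e$ on the whole board, $g\ne h_t$ at the other $y-1$ coordinates of $K_{e,c}$. The probability of this is at most
$$\sum_c\sum_{j\in K_{e,c}}\Pr[g(j)=c]\,\alpha^{y-1}\le yn\,\alpha^{y-1}.$$
Sum over the $y$ boards. □ (*Lemma 2*)

Identify $\mathbb N$ effectively with the words over $\{\mathtt 0,\mathtt 1,\mathtt 2,\mathtt 3\}$.

**Definition 5**

(a) For $k\ge1$, the word $\mathtt 3^k$ is a *marker*, of *rank* $k$. For $1\le a\le b$ and $c\ge1$, the word $\mathtt 0^a\mathtt 1^b\mathtt 2^c$ is a *cell*, of *rank* $b$ and *height* $c$. Its *column* is the interval $[a,b]$. For an interval $I$, let $C(I,h)$ be the set of cells with column $I$ and height at most $h$. Let
$$B_k=\{\mathtt 0^a\mathtt 1^b\mathtt 2^c:1\le a\le k\le b,\ c\ge1\}.$$

(b) A *description* is a tuple $(y,F,I_1,\ldots,I_m)$. Here $y\ge y_0$, $m$ is as in Definition 4, the $I_j$ are pairwise disjoint nonempty finite intervals of positive integers, and $F$ is a finite set of markers and cells that contains no cell with column $I_j$, for any $j$.

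(c) Effectively assign a description to each $k\ge1$, so that every description is used infinitely often. Call $k$ *admissible* if it exceeds all ranks in its $F$ and all elements of its $I_j$.

(d) For admissible $k$ and $t\in[N]^y$, let
$$L_{k,t}=\{\mathtt 3^k\}\cup B_k\cup F\cup\bigcup_{j\in[m]}C(I_j,h_t(j)).$$
$\mathcal L_p$ is the class of all these languages.

Each $L_{k,t}$ is the union of the regular set $B_k$ and a finite set. Its largest marker is $\mathtt 3^k$, and its cells with column $I_j$ are exactly $C(I_j,h_t(j))$. In particular, the language determines $k$ and $t$.

**Theorem 1** $\mathcal L_p\in\mathbf{It}[p]$. Also, a deterministic computable learner with access to the set of all data read identifies $\mathcal L_p$ without U-shapes.

*Proof.* The iterative learner keeps three items: the largest marker rank $k'$ read so far, a flag *asleep* or *awake*, and a finite set $D$ of cells. Initially, $k'=0$, it is awake, and $D=\emptyset$. On reading a larger marker, it updates $k'$ and resets the flag at random, to asleep with probability $\alpha$. On reading a cell $x$, it adds $x$ to $D$, unless it is asleep and $x\in B_{k'}$. It ignores other data.

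If $k'$ is admissible, the learner conjectures $L_{k',\mathrm{dec}(g)}$. Here $g(j)$ is the greatest height in $D$ in the $j$th column of the description of $k'$, or $0$ if there is none. Otherwise, it conjectures $\emptyset$. The three items are stored in the conjecture by padding.

Fix a text for $L_{k,t}$. The value of $k'$ at each position is determined by the text, and its last value is $k$. With probability $\alpha$, the flag chosen for $k$ is asleep. In that case the learner converges, since $L_{k,t}-B_k$ is finite.

A cell with column $I_j$ is discarded only when $k'\in I_j$ and the flag for $k'$ is asleep. So the limiting value of $g(j)$ depends only on the flags for members of $I_j$. These values are therefore independent of each other and of the flag for $k$. Considering one occurrence of the cell of height $h_t(j)$ shows that $\Pr[g(j)\ne h_t(j)]\le\alpha$. Lemma 2 and (1) now give success probability at least $p$.

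The second learner computes $k'$ and $g$ from all data read. It outputs a fixed index for $L_{k',t}$ if $k'$ is admissible and $g=h_t$ for some $t$, and a fixed index for $\emptyset$ otherwise. It is correct exactly when it has read the target's largest marker and the highest cell of each of the $m$ columns. □ (*Theorem 1*)

We turn to the lower bound. All random choices made in constructing a sequence of data are independent of the learner's $\omega$.

**Definition 6** A *history* is a random finite sequence of markers, cells and pauses that has finitely many values, all of the same length and content. Its *rank* is the greatest rank in its content, or $0$ if the content is empty. A sequence of markers, cells and pauses is *fresh* for a history if every element of its content has rank greater than that of the history.

An *$\eta$-random* subset of $[m]$ contains each element independently with probability $\eta$.

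The next lemma applies to every general learner, whatever it identifies. It provides an event $G$ on which the learner behaves as though each column were erased, without its knowledge, with probability $\eta$. Outside $G$, the learner has almost no chance of locking again. It is essential that $\eta$ does not depend on $m$.

**Lemma 3** Let $\mathbf M$ be a general learner, $0<\varepsilon<1$, $\eta=\varepsilon^4/2$, and $m,N\ge1$. There exist

- a number $\delta\in(0,\varepsilon]$, a history $H$, and an event $G$ determined by $H$ and $\omega$;
- pairwise disjoint intervals $I_1,\ldots,I_m$, and a finite set $F$ of markers and cells with no cell in these columns;
- for each $J\subseteq[m]$, a random sequence $X^J$ that has finitely many values, is independent of $H$, is fresh for $H$, and has a fixed length not depending on $J$;

such that (a)–(c) hold, where $Z$ is an $\eta$-random subset of $[m]$.

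(a) $\mathrm{content}(HX^J)=F\cup\bigcup_{j\notin J}C(I_j,N)$.

(b) For every measurable set $A$ of pairs $(\omega,z)$, with $z$ a conjecture, there is $f:2^{[m]}\to[0,1]$ such that, for all $J$,
$$\Bigl|\Pr\bigl[G\text{ and }(\omega,\mathbf M(HX^J))\in A\bigr]-\mathbb E f(Z\cup J)\Bigr|\le\varepsilon.$$

(c) Let $\tau$ be fresh for $H$, and let $k>\mathrm{rank}(H)$. Suppose that, for each value $\sigma$ of $H$, $E_\sigma$ is a $(B_k,\delta)$-lock at $\sigma\tau$. Then $\Pr[\omega\in E_H\text{ and not }G]\le3\varepsilon$.

*Proof.* We maximize a concave potential over averages of future locks. This device is borrowed from the standard proof of the lemma on forward convex combinations [DS94, Lemma A1.1].

Choose $0<\delta\le\varepsilon^2$ such that
$$m\,\eta^{-m-1}(7\sqrt\delta+2\delta)\le\varepsilon.\tag{2}$$

A *probe* for a history $H'$ is a finite sequence $Y$, fresh for $H'$, together with finitely many *slots*. Slot $i$ consists of

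- a position $\ell_i$ such that $Y[\ell_i]\#^N$ is a prefix of $Y$;
- a number $k_i>\mathrm{rank}(H')$;
- a weight $\lambda_i\ge0$, where $\sum_i\lambda_i=1$;
- for each value $\sigma$ of $H'$, a $(B_{k_i},\delta)$-lock $E_{i,\sigma}$ at $\sigma\,Y[\ell_i]$.

The *profile* of the probe is the random variable
$$s=\sum_i\lambda_i\,\mathbf 1[\omega\in E_{i,H'}]\in[0,1].$$
Probes exist, since the empty event is a lock. Let $\Psi(H')$ be the supremum of $\mathbb E\sqrt s$ over all probes for $H'$.

Choose a history $H_0$ such that $\psi=\Psi(H_0)$ is within $\delta$ of the infimum of $\Psi$. Then *every* history has a probe with $\mathbb E\sqrt s\ge\psi-2\delta$. Choose a probe $Y_0$ for $H_0$ whose profile $s_0$ satisfies $\mathbb E\sqrt{s_0}\ge\psi-\delta$. Put
$$H=H_1=H_0Y_0,\qquad G=\{s_0\ge2\eta\}.$$

For $j=1,\ldots,m$, proceed as follows.

1. Choose a probe $Y_j$ for $H_j$ whose profile $s_j$ satisfies $\mathbb E\sqrt{s_j}\ge\psi-2\delta$.
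2. Let $I_j=[a_j,b_j]$, where $a_j=\mathrm{rank}(H_j)+1$, and $b_j$ exceeds all ranks in $Y_j$ and all numbers $k_i$ of its slots.
3. Choose slot $i$ with probability $\lambda_i$, independently of everything else. Obtain $X_j$ from $Y_j$ by replacing the $N$ pauses of that slot with the cells of $C(I_j,N)$, in order of height.
4. Put $H_{j+1}=H_jX_j$. This is a history of rank $b_j$.

Let $X^J$ be $X_1\cdots X_m$ with $X_j$ replaced by $Y_j$ for each $j\in J$. Let $F=\mathrm{content}(HY_1\cdots Y_m)$. The intervals are disjoint, and no member of $F$ has rank $b_j$ for any $j$. Part (a) is immediate.

**Claim 1.** If $j\ge1$, $s$ is the profile of a probe for $H_j$, and $0\le\theta\le1$, then $\mathbb E\sqrt{(1-\theta)s_0+\theta s}\le\psi$.

*Proof of Claim.* Let $Y$ be the probe, and fix a value $x$ of $X_1\cdots X_{j-1}$. Then $Y_0xY$ is a probe for $H_0$: use the slots of $Y_0$ with their weights multiplied by $1-\theta$, and those of $Y$ with their weights multiplied by $\theta$. Thus, the inequality holds conditionally on $x$. Average over $x$. □ (*Claim 1*)

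**Claim 2.** Part (c) holds.

*Proof of Claim.* The sequence $\tau\#^N$ is a one-slot probe for $H$, with profile $s=\mathbf 1[\omega\in E_H]$. Put
$$\Delta=\sqrt{(1-\varepsilon^2)s_0+\varepsilon^2s}-\sqrt{s_0}.$$
By Claim 1, $\mathbb E\Delta\le\delta\le\varepsilon^2$. Everywhere, $\Delta\ge-\varepsilon^2$. If $s=1$ and $G$ fails, then $\Delta\ge\varepsilon-\sqrt{2\eta}=\varepsilon-\varepsilon^2$. Hence
$$\varepsilon\Pr[s=1\text{ and not }G]-\varepsilon^2\le\varepsilon^2,$$
which gives (c). □ (*Claim 2*)

**Claim 3.** For each $j\in[m]$, $\mathbb E|s_j-s_0|\le7\sqrt\delta$.

*Proof of Claim.* For $a,b\in[0,1]$,
$$\sqrt{\frac{a^2+b^2}2}-\frac{a+b}2\ge\frac{(a-b)^2}8,$$
since the squares of the two terms on the left differ by $(a-b)^2/4$, and the sum of those terms is at most $2$. Take $a=\sqrt{s_0}$ and $b=\sqrt{s_j}$. By Claim 1 with $\theta=1/2$, the left side has expectation at most $3\delta/2$. So $\mathbb E(a-b)^2\le12\delta$. Finally, $|s_j-s_0|\le2|a-b|$ and $2\sqrt{12}<7$. □ (*Claim 3*)

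Fix $\omega$ for the moment. Start the learner at time $|H_j|$ with conjecture $z$. Let $O_j(z)$ be the point mass at its conjecture after $Y_j$, and let $P_j(z)$ be the distribution of its conjecture after $X_j$. Call $(j,z)$ *bad* unless $P_j(z)\ge\eta\,O_j(z)$.

**Claim 4.** For each $j\in[m]$, $\Pr[G\text{ and }(j,\mathbf M(H_j))\text{ is bad}]\le(7\sqrt\delta+2\delta)/\eta$.

*Proof of Claim.* Let $r_j$ be the total weight of those slots $i$ of $Y_j$ for which $\omega\in E_{i,H_j}$, but the learner, after $H_jY_j[\ell_i]$, changes its conjecture while reading either $\#^N$ or the listing of $C(I_j,N)$. Both sequences are over $B_{k_i}$, since $k_i\in I_j$. Therefore, $\mathbb Er_j\le2\delta$.

For every other slot with $\omega\in E_{i,H_j}$, filling that slot has no effect on the run. So $P_j(z)\ge(s_j-r_j)O_j(z)$ at $z=\mathbf M(H_j)$. On the event in the claim, we thus have $s_j-r_j<\eta$ and $s_0\ge2\eta$, whence $|s_j-s_0|+r_j>\eta$. Apply Claim 3 and Markov's inequality. □ (*Claim 4*)

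**Claim 5.** Part (b) holds.

*Proof of Claim.* Condition on $H$ and $\omega$. Then $\mathbf M(HX^J)$ is the last state of a Markov chain that starts at $\mathbf M(H)$, and whose $j$th step uses $O_j$ if $j\in J$ and $P_j$ otherwise. Let $\beta_J$ be the probability that this chain meets a bad pair.

At pairs that are not bad, $O_j\le P_j/\eta$. Summing over paths up to their first bad pair gives $\beta_J\le\eta^{-m}\beta_\emptyset$. By Claim 4 and (2),
$$\mathbb E[\mathbf 1_G\,\beta_J]\le\varepsilon.\tag{3}$$

Define probability distributions $Q_j(z)$ by
$$Q_j(z)=\begin{cases}P_j(z),&\text{if }(j,z)\text{ is bad};\\[2pt] \bigl(P_j(z)-\eta O_j(z)\bigr)/(1-\eta),&\text{otherwise.}\end{cases}$$
Modify the chain by using $\eta O_j+(1-\eta)Q_j$ in place of $P_j$. The transitions change only at bad pairs, so the probability of any event changes by at most $\beta_J$.

The modified chain can be run by first drawing $Z$, and then using $O_j$ for $j\in Z\cup J$ and $Q_j$ for the other $j$. For $S\subseteq[m]$, let $z_S$ be the last state of the chain that uses $O_j$ for $j\in S$ and $Q_j$ for $j\notin S$. Removing the conditioning, put
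$$f(S)=\Pr[G\text{ and }(\omega,z_S)\in A].$$
Then (b) follows from (3). □ (*Claim 5*)

□ (*Lemma 3*)

A few additional erasures, placed at random, go unnoticed.

**Lemma 4** Let $Z$ be an $\eta$-random subset of $[m]$, and let $f:2^{[m]}\to[0,1]$. Form $K$ by choosing, uniformly and independently, one element from each of $c$ disjoint $n$-element subsets of $[m]$. Then
$$\mathbb E_K\bigl|\mathbb E_Zf(Z\cup K)-\mathbb E_Zf(Z)\bigr|\le c/\sqrt{\eta n}.$$

*Proof.* The variables $\chi_j=\mathbf 1[j\in Z]/\eta-1$ are orthogonal, and $\mathbb E\chi_j^2\le1/\eta$. Moreover,
$$\mathbb Ef(Z\cup\{j\})-\mathbb Ef(Z)=\mathbb E[f(Z)\chi_j].$$
By Bessel's inequality, the squares of these differences sum to at most $1/\eta$. The Cauchy–Schwarz inequality gives the case $c=1$. For general $c$, add the elements of $K$ one at a time, absorbing those already added into $f$. □ (*Lemma 4*)

The *tour* of a finite rooted tree is its depth-first walk $v_0,\ldots,v_\ell$. It starts and ends at the root, and it crosses each edge once in each direction. The next lemma leads any learner for $\mathcal L_p$ along any tour.

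**Lemma 5** Suppose that a general learner $\mathbf M$ $(q,u)$-identifies $\mathcal L_p$. Let $v_0,\ldots,v_\ell$ be the tour of a finite rooted tree, and let $\xi>0$. There are distinct languages $L_v\in\mathcal L_p$, one for each node $v$, positions $n_0<\cdots<n_\ell$, and a random sequence $S$ of length $n_\ell$ with finitely many values, such that (a) and (b) hold for each $i$.

(a) $\mathrm{content}(S[n_i])\subseteq L_{v_i}$.

(b) With probability at least $q-\xi$, $\mathbf M$ conjectures $L_{v_i}$ on $S[n_i]$, and its run from position $n_0$ to position $n_i$ has at most $u$ U-shapes for $L_{v_i}$.

*Proof.* Assume $\xi<1$. Put $\varepsilon=\xi/7$ and $\eta=\varepsilon^4/2$. Choose $y\ge y_0$, at least the number of nodes, such that
$$(\ell+1)/\sqrt{\eta y}\le\varepsilon.\tag{4}$$
Take $n,m,N$ from Definition 4, and apply Lemma 3. Choose an admissible $k$ whose description is $(y,F,I_1,\ldots,I_m)$. Identify the non-root nodes with distinct boards.

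For $t\in[N-1]^y$, define the following.

- $L_v(t)=L_{k,t^v}$. Here $t^v$ agrees with $t$ at the non-root nodes on the path from the root to $v$, including $v$, and equals $N$ elsewhere.
- $J_i(t)$ is the union of the $K_{e,t_e}$ over the non-root nodes $e$ among $v_0,\ldots,v_i$.
- $\pi_i(t)$ lists, in a fixed order, the marker $\mathtt 3^k$ and all cells of $L_{v_i}(t)$ whose column is some $I_j$ with $j\in J_i(t)$.

For each $t$, the languages $L_v(t)$ are distinct. We shall choose sequences $\rho_0,\ldots,\rho_\ell$ over $B_k$, *not depending on $t$*, and put
$$\tau_i(t)=\pi_0(t)\rho_0\cdots\pi_i(t)\rho_i.$$
Let $\tau_{-1}(t)$ be empty.

**Claim 1.** However $\rho_0,\ldots,\rho_{i-1}$ are chosen,
$$\mathrm{content}\bigl(HX^{J_i(t)}\tau_{i-1}(t)\pi_i(t)\bigr)\cup B_k=L_{v_i}(t).$$

*Proof of Claim.* The sequence $HX^{J_i(t)}$ supplies $F$ and the columns with $j\notin J_i(t)$. These columns have full height in $L_{v_i}(t)$. The sequence $\pi_i(t)$ supplies the marker $\mathtt 3^k$ and the remaining columns.

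It remains to check that no earlier $\pi_{i'}(t)$ lists a cell that is too high. Suppose that $e$ lies on the path to $v_i$ and was visited by step $i'$. A tour never re-enters a subtree, so $e$ also lies on the path to $v_{i'}$. Thus, $\pi_{i'}(t)$ lists the columns of $K_{e,t_e}$ only up to height $t_e$. □ (*Claim 1*)

Choose the $\rho_i$ in order. To obtain $\rho_i$, apply Lemma 1, with $B_k$ and $\delta$, to all values of the sequences in Claim 1, for all $t$ at once.

Let $A_{i,t}$ consist of the pairs $(\omega,z)$ with the following property. Started at time $|HX^\emptyset|$ with conjecture $z$ and fed $\tau_i(t)$, the learner ends with an index for $L_{v_i}(t)$, and has at most $u$ U-shapes for that language on the way.

For each value of $X^{J_i(t)}$, apply Lemma 3(c) to the locks given by Lemma 1. Averaging yields
$$\Pr\bigl[G\text{ and }(\omega,\mathbf M(HX^{J_i(t)}))\in A_{i,t}\bigr]\ge q-\delta-3\varepsilon\ge q-4\varepsilon.$$
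Let $f_{i,t}$ be the function that Lemma 3(b) associates with $A_{i,t}$. Then
$$\mathbb Ef_{i,t}(Z\cup J_i(t))\ge q-5\varepsilon.\tag{5}$$

**Claim 2.** There is a $t$ such that, for all $i$, $\mathbb Ef_{i,t}(Z\cup J_\ell(t))\ge q-6\varepsilon$.

*Proof of Claim.* Choose $t$ uniformly. Fix $i$, and condition on the entries $t_e$ of the nodes visited by step $i$. These determine $J_i(t)$ and $A_{i,t}$, and hence $f_{i,t}$. The set $J_\ell(t)-J_i(t)$ consists of independent uniform choices from at most $y^2$ rows. By Lemma 4, the quantity
$$\bigl|\mathbb E_Zf_{i,t}(Z\cup J_\ell(t))-\mathbb E_Zf_{i,t}(Z\cup J_i(t))\bigr|$$
has mean at most $y^2/\sqrt{\eta n}=1/\sqrt{\eta y}$. By (4), for some $t$, the sum of these quantities over all $i$ is at most $\varepsilon$. Now use (5). □ (*Claim 2*)

Fix this $t$. Put
$$L_v=L_v(t),\qquad S=HX^{J_\ell(t)}\tau_\ell(t),\qquad n_i=|HX^\emptyset|+|\tau_i(t)|.$$
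Part (a) follows from Claim 1, since $J_i(t)\subseteq J_\ell(t)$. Part (b) follows from Claim 2 and a second use of Lemma 3(b). □ (*Lemma 5*)

Both theorems below use the complete $d$-ary tree of depth $r$. For a non-root node $w$, let $w^-$ be its parent, and let $i(w)$ be the step of the tour just before $w$ is first visited. Thus, $v_{i(w)}=w^-$. A *branch* consists of the $r$ non-root nodes on a path from the root to a leaf.

**Theorem 2** For no $q>0$ and finite $u$ does a general learner $(q,u)$-identify $\mathcal L_p$. In particular, for every $q\in(0,1]$,
$$\mathcal L_p\in\mathbf{It}[p]-\mathbf{NUItCtr}[q].$$

*Proof.* Suppose that $\mathbf M$ is such a learner. Choose $r$ and $d$ with $1/r+(u+1)/d<q/2$, and apply Lemma 5 with $\xi=q/2$.

Fix $\omega$ and a value of $S$. Call $w$ *good* if the event in Lemma 5(b) occurs at step $i(w)$. Call $w$ *exceptional* if it is good and has a good proper descendant.

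**Claim 1.** Every node $v$ has at most $u+1$ exceptional children.

*Proof of Claim.* Let $w_1,\ldots,w_c$ be the good children of $v$, in the order of the tour. Suppose that $a<c$ and that $w_a$ has a good proper descendant $w$. Then $i(w_a)<i(w)<i(w_{a+1})$. At these three steps, the learner conjectures $L_v$, then $L_{w^-}\ne L_v$, then $L_v$. So each such $a$ adds a U-shape for $L_v$ by step $i(w_c)$. As $w_c$ is good, there are at most $u$ such $a$. □ (*Claim 1*)

On any branch, all good nodes but the last are exceptional. By Claim 1, a uniformly random branch therefore has at most $1+r(u+1)/d$ good nodes in expectation.

Now average over $\omega$ and $S$. Each non-root node is good with probability at least $q/2$. Hence $rq/2\le1+r(u+1)/d$, contrary to the choice of $r$ and $d$. The last assertion follows with Theorem 1. □ (*Theorem 2*)

**Theorem 3** Suppose that a general learner $\mathbf M$ $(q,\infty)$-identifies $\mathcal L_p$. Let $0<\varepsilon<q$ and $u\in\mathbb N$. There are $L\in\mathcal L_p$, a text $T$ for $L$, and positions $a_0<b_1<a_1<\cdots<b_u<a_u$ such that
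$$\Pr[\mathbf M\text{ conjectures }L\text{ on }T[a_i]]\ge q-\varepsilon\qquad(0\le i\le u),$$
$$\Pr[\mathbf M\text{ conjectures }L\text{ on }T[b_i]]\le\varepsilon\qquad(1\le i\le u).$$

*Proof.* Choose $r$ with $r\varepsilon/2\ge1+1/\varepsilon$, and put $d=r(u+1)$. Apply Lemma 5 with $\xi=\varepsilon/2$ and no bound on U-shapes.

Relative to a value $\sigma$ of $S$, define two properties of a non-root node $w$, with probabilities taken over $\omega$ alone.

- $w$ is *high* if, at step $i(w)$, the learner conjectures $L_{w^-}$ with probability at least $q-\varepsilon$.
- $w$ is *deep* if, at some step spent in the subtree rooted at $w$, it conjectures $L_{w^-}$ with probability at most $\varepsilon$.

By Lemma 5(b), each $w$ is high with probability at least $\varepsilon/2$ over $S$. So we can fix $\sigma$ such that a random branch has at least $r\varepsilon/2$ high nodes in expectation.

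Each branch has at most $1/\varepsilon$ nodes that are not deep. Indeed, at the step visiting its leaf, the events of conjecturing the various $L_{w^-}$ are disjoint. So a random branch has, in expectation, at least one node that is both high and deep. It follows that some node $v$ has at least $d/r=u+1$ such children.

Let $w_0,\ldots,w_u$ be such children, in the order of the tour. Put $L=L_v$ and $a_j=n_{i(w_j)}$. For $j\ge1$, let $b_j$ be the position of a step witnessing that $w_{j-1}$ is deep. By Lemma 5(a), $\sigma[a_u]$ extends to a text $T$ for $L$. □ (*Theorem 3*)

## 4 Learning with Probability One

Coins help iterative learners even when failure must have probability zero. The class in [CM08, Theorem 4] is not iteratively learnable, and the learner given for it uses its counter only as a time bound for a halting computation. A geometrically distributed number serves equally well. So the next theorem covers classes to which the theorem of Case and Moelius does not apply.

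The proof uses two known ideas. Forgotten data can be reinserted at points where they cause no mind change [CM08, Lemma 1]. A conjecture that may have to be abandoned can be *poisoned*, so that it describes no language in the class [BCM+08, CK16a]. One must also take care that the simulated learner reads a text that does not depend on its coins.

**Theorem 4** $\mathbf{It}[1]=\mathbf{NUIt}[1]$.

*Proof.* Let a probabilistic iterative learner $\mathbf M$ $(1,\infty)$-identify $\mathcal L$. Put $W_?=\emptyset$.

**Claim 1.** There is a recursively enumerable $D$ such that $A\cup D\notin\mathcal L$ for every finite $A$.

*Proof of Claim.* If $\mathbb N\notin\mathcal L$, take $D=\mathbb N$. Otherwise, apply Lemma 1 to the empty sequence, with $B=\mathbb N$ and $\delta=1/4$. On any text extending the resulting $\rho$, the learner converges to an index for $\mathbb N$ with probability at least $1/2$. Take $D=\mathrm{content}(\rho)$. □ (*Claim 1*)

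Let $\mathrm{stay}(z,x)$ and $\mathrm{move}(z,x)$ be the probabilities that $\mathbf M$, given $z$ and $x$, halts with output equal to $z$ and different from $z$, respectively. Both can be approximated effectively from below. For $x\in\mathbb N$, approximate them until one of the following is verified, and use the first that is.

- $\mathrm{stay}(z,x)>1-2^{-x-1}$. Then call $x$ *quiet at* $z$.
- $\mathrm{move}(z,x)>2^{-x-2}$. Then call $x$ *loud at* $z$.

This test halts whenever $\mathrm{stay}(z,x)+\mathrm{move}(z,x)=1$. That equation holds if $L\in\mathcal L$, $x\in L\cup\{\#\}$, and $z$ is reached with positive probability on a sequence over $L$.

A *record* is a finite path $R=(z_0,x_1,z_1,\ldots,x_c,z_c)$ of positive-probability transitions of $\mathbf M$, starting at its initial conjecture. Write $z(R)=z_c$. We use three further terms.

- $R$ *covers* $x$ if $x$ is some $x_i$, or $x$ is quiet at some $z_i$.
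- For $b\in\mathbb N$, the pair $(R,b)$ *accepts* $x$ if $x$ is quiet at $z(R)$, or if $x\le b$ and $R$ covers $x$. It *rejects* $x$ if the tests for $x$ halt at all $z_i$ and it does not accept $x$.
- $(R,b)$ is *faulty* if $\mathrm{move}(z(R),\#)>0$, or if it rejects some member of $W_{z(R)}$.

Faultiness is recursively enumerable. Enumerate a set $V(R,b)$ as follows. Enumerate $W_{z(R)}$ while searching for a fault. If one is found, stop, and enumerate $D$ instead. Thus, $V(R,b)=W_{z(R)}$ if the pair is not faulty, and $V(R,b)\notin\mathcal L$ if it is.

The new learner $\mathbf M'$ keeps a *working record* $R$ and a *held pair* $(R^*,b)$. It outputs an index for $V(R^*,b)$, padded with these items. Initially, $R=R^*=(z_0)$ and $b=0$. On a datum $x$, it does the following.

1. If $x\in\mathbb N$, it feeds $2^{x+2}$ copies of $x$ to a simulation of $\mathbf M$, starting at $z(R)$. In any case, it then feeds one pause. A simulated transition from $z$ to $z'$ on $x'$ is appended to $R$ exactly when $z'\ne z$, or $x'$ is a number that is loud at $z$ and is not yet a datum of $R$.
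2. It draws $s\geq1$ with probability $2^{-s}$. If the held pair rejects $x$, or is found faulty within $s$ steps, it replaces that pair by $(R,b+1)$.

Fix $L\in\mathcal L$ and a text $T$ for $L$. All tests made on data from $T$ halt, so each step halts almost surely. By step 1, the working record covers every number read so far.

**Claim 2.** Once $\mathbf M'$ conjectures $L$, the held pair is never replaced.

*Proof of Claim.* If $V(R^*,b)=L$, then the pair is not faulty. So $W_{z(R^*)}=L$, and the pair rejects no member of $L$. □ (*Claim 2*)

**Claim 3.** Almost surely, the working record converges to some $R_\infty$. Moreover, $z=z(R_\infty)$ satisfies $W_z=L$ and $\mathrm{move}(z,\#)=0$, and only finitely many members of $L$ are loud at $z$.

*Proof of Claim.* The simulation reads a text for $L$ that is determined by $T$. So it almost surely converges to an index $z$ for $L$.

Fix a conjecture $z$ and a time. If $\mathrm{move}(z,\#)>0$, the probability of remaining at $z$ from that time on is zero, since infinitely many pauses are fed. The same holds if infinitely many $x\in L$ are loud at $z$. Indeed, the probability of remaining at $z$ through the block for such an $x$ is at most $(1-2^{-x-2})^{2^{x+2}}<1/2$.

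There are countably many conjectures and times, so the limit $z$ almost surely has the stated properties. After the simulation has converged, only loud elements are appended, each at most once. □ (*Claim 3*)

**Claim 4.** Almost surely, the held pair converges to a pair that is not faulty.

*Proof of Claim.* The record $R_\infty$ covers $L$. By Claim 3, for all large $b$, the pair $(R_\infty,b)$ accepts all of $L$ and is not faulty. Such a pair is never replaced. Since each replacement increases $b$, there are only finitely many replacements.

Any given faulty pair is detected with a fixed positive probability at each step. As there are countably many pairs, almost surely no faulty pair is held forever. □ (*Claim 4*)

**Claim 5.** If $(R^*,b)$ is held forever and is not faulty, then $V(R^*,b)=L$.

*Proof of Claim.* Let $z=z(R^*)$. The numbers read up to the adoption of the pair are covered by $R^*$, and those read later are accepted. So $R^*$ covers $L$, and only finitely many members of $L$ are loud at $z$.

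Form a text for $L$ as follows. Start with the data of $R^*$. Insert each member of $L$ that is loud at $z$, and is not among these data, at a point of the path where it is quiet. The resulting finite sequence takes $\mathbf M$ to $z$ with positive probability. Continue by listing, once each, the members of $L$ that are quiet at $z$, together with infinitely many pauses.

Since $\mathrm{stay}(z,\#)=1$, the learner remains at $z$ throughout this continuation with probability at least $\prod_{x\in\mathbb N}(1-2^{-x-1})>0$. But $\mathbf M$ succeeds on this text with probability one. Hence $W_z=L$, and $V(R^*,b)=W_z$. □ (*Claim 5*)

By Claims 3–5, $\mathbf M'$ almost surely converges to an index for $L$. By Claim 2, no run of $\mathbf M'$ on $T$ has a U-shape. □ (*Theorem 4*)

Theorems 2 and 4 together give the following.

**Corollary 1** For all $p,q\in(0,1]$, $\mathbf{It}[p]\subseteq\mathbf{NUIt}[q]$ if and only if $p=1$. For all $p\in(0,1)$, $\mathbf{ItCtr}[p]\ne\mathbf{NUItCtr}[p]$.

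The second statement answers the analogue of [CM08, Problem 1] at every success probability below one. Our arguments do not address the deterministic problem itself.

The class $\mathcal L_p$ depends on $p$. This leaves one case between Theorems 2 and 4.

**Problem 1** Suppose that $\mathcal L\in\mathbf{It}[p]$ for every $p<1$. Must $\mathcal L\in\mathbf{NUIt}[q]$ for some $q>0$?

## References

[BB75] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[BCM+08] G. Baliga, J. Case, W. Merkle, F. Stephan, and R. Wiehagen. When unlearning helps. *Information and Computation*, 206:694–709, 2008.

[CC13] L. Carlucci and J. Case. On the necessity of U-shaped learning. *Topics in Cognitive Science*, 5:56–88, 2013.

[CCJS08] L. Carlucci, J. Case, S. Jain, and F. Stephan. Non-U-shaped vacillatory and team learning. *Journal of Computer and System Sciences*, 74:409–430, 2008.

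[CK13] J. Case and T. Kötzing. Memory-limited non-U-shaped learning with solved open problems. *Theoretical Computer Science*, 473:100–123, 2013.

[CK16a] J. Case and T. Kötzing. Strongly non-U-shaped language learning results by general techniques. *Information and Computation*, 251:1–15, 2016.

[CK16b] J. Case and T. Kötzing. Topological separations in inductive inference. *Theoretical Computer Science*, 620:33–45, 2016.

[CM08] J. Case and S. E. Moelius III. U-shaped, iterative, and iterative-with-counter learning. *Machine Learning*, 72:63–88, 2008. Numbered statements are cited from the version of August 31, 2007.

[DS94] F. Delbaen and W. Schachermayer. A general version of the fundamental theorem of asset pricing. *Mathematische Annalen*, 300:463–520, 1994.

[FJO94] M. Fulk, S. Jain, and D. Osherson. Open problems in Systems That Learn. *Journal of Computer and System Sciences*, 49:589–604, 1994.

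[FKS95] R. Freivalds, E. Kinber, and C. Smith. Probabilistic versus deterministic memory limited learning. In *Algorithmic Learning for Knowledge-Based Systems*, volume 961 of *Lecture Notes in Artificial Intelligence*. Springer, 1995.

[Gol67] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[JKMS16] S. Jain, T. Kötzing, J. Ma, and F. Stephan. On the role of update constraints and text-types in iterative learning. *Information and Computation*, 247:152–168, 2016.

[Köt14] T. Kötzing. Iterative learning from positive data and counters. *Theoretical Computer Science*, 519:155–169, 2014.

[KS21] T. Kötzing and K. Seidel. Learning languages in the limit from positive information with finitely many memory changes. In *Computability in Europe*, 2021. arXiv:2010.04782.

[LZ96] S. Lange and T. Zeugmann. Incremental learning from positive data. *Journal of Computer and System Sciences*, 53:88–103, 1996.

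[Mey97] L. Meyer. Probabilistic language learning under monotonicity constraints. *Theoretical Computer Science*, 185:81–128, 1997.

[MPU+92] G. Marcus, S. Pinker, M. Ullman, M. Hollander, T. J. Rosen, and F. Xu. *Overregularization in Language Acquisition*. Monographs of the Society for Research in Child Development, 57(4), 1992.

[Pit85] L. Pitt. *Probabilistic Inductive Inference*. PhD thesis, Yale University, 1985.

[Pit89] L. Pitt. Probabilistic inductive inference. *Journal of the ACM*, 36:383–433, 1989.

[Wie76] R. Wiehagen. Limes-Erkennung rekursiver Funktionen durch spezielle Strategien. *Elektronische Informationsverarbeitung und Kybernetik*, 12:93–99, 1976.
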